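# Dynamic principal component analysis without an eigengap: how fast must the eigen-frame turn?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic principal component analysis, as formulated by Shao and Yao, assumes that the eigenvectors of a time-varying covariance matrix $\Sigma(t)$ form a smooth curve in the orthogonal group. Smoothness of $\Sigma$ does not imply this, and the usual bound on the speed of that curve is inversely proportional to the smallest eigengap. We show that a tolerance can replace the gap. For every absolutely continuous $\Sigma$, every $\varepsilon>0$ and every Schatten $p$-norm, we construct from the whole path an orthonormal frame $P(t)$ with $\|P'(t)\|_p\le C\|\Sigma'(t)\|_p/\varepsilon$ at almost every time. Its $k$th vector mixes only eigenvectors whose eigenvalues are within $\varepsilon$ of the $k$th largest. The constant $C$ does not depend on the dimension, the spectrum or $p$. The order $1/\varepsilon$ is optimal, even if eigenvalues may switch order. As an application, consider $n$ copies of a Gaussian process with bounded Lipschitz covariance in dimension $2\le d\le n$, observed at $m$ equispaced times. Among frames of speed at most $V\ge1$, the minimax integrated squared diagonalization error in operator norm is of order $m^{-2}+d/n+V^{-2}$.

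**Keywords:** Dimension-free bound; eigengap; eigenvalue switch; minimax rate; orthogonal matrix group

## 1. Introduction

When a random vector is followed over time, its covariance matrix becomes a path $\Sigma(t)$, and principal component analysis has to follow a frame of eigenvectors. Shao and Yao (2025) pointed out that sorting the eigenvalues at each time conflicts with smoothness of this frame, because sorted eigenvectors jump when eigenvalues cross. They keep smoothness and give up pointwise sorting. Assuming a twice differentiable eigen-frame and a positive eigengap at the observation times, they estimate the frame as a curve in the orthogonal group modulo signed permutations. In fixed dimension their integrated squared error is of order $m^{-4}+n^{-1}$, for $n$ subjects and $m$ time points.

The existence of a smooth eigen-frame is a real restriction. An infinitely differentiable path may have no continuous eigen-frame, and when one exists it may turn arbitrarily fast near an almost repeated eigenvalue. In high dimension small gaps are unavoidable, since the smallest gap is at most $\|\Sigma\|/(d-1)$. We therefore ask: *if the scores need only be uncorrelated up to a tolerance $\varepsilon$, how fast must the frame turn?*

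The answer is $C/\varepsilon$ times as fast as the covariance, with an absolute constant $C$. This holds for every absolutely continuous path, at almost every time, and in every Schatten norm. In particular it holds in the Hilbert–Schmidt norm, which defines the Riemannian metric used by Shao and Yao. The components also stay in pointwise order up to $\varepsilon$. A matching lower bound allows arbitrary order switching, so in the worst case switching saves only a constant factor. Our setting complements that of Shao and Yao: we assume neither a smooth frame nor a gap, but we do not allow the eigenvalues to jump.

In the literature, the regularity of exact eigenvectors goes back to Rellich; see Kato (1995, Chapter II) and Dieci and Eirola (1999). Motta, Wu and Pourahmadi (2023) estimate smooth eigenvectors when eigenvalues coalesce, and Hu and Yao (2024) treat high-dimensional dynamic components whose order does not change. Woodruff and Zhou (2026) bound the total change of one approximately optimal subspace in a data stream.

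The closest dimension-free result we have found for a complete frame is the isospectral homotopy lemma of Bratteli et al. (1998), made quantitative by Dor-On, Hall and Kachkovskiy (2025, Lemma 1.3). For two unitaries with commutator of norm $\delta$ and vanishing winding number, it joins one of them to the identity by a path of bounded length along which the commutator is $O(\delta^{2/5})$. Applied step by step to a bounded Lipschitz Hermitian path, this gives a unitary frame with operator-norm speed $O(\varepsilon^{-5/2})$. We obtain the optimal exponent with real frames. The harder improvement concerns the other norms, because rebuilding a whole frame can cost $\sqrt d$ in Hilbert–Schmidt norm even when the covariance has changed in a single direction.

Our construction has three steps. First, couplings between distant eigenvalues are removed by the quasi-adiabatic rotation of Hastings and Wen (2005). Second, the spectrum is split by projections squeezed between nearby spectral projections, a device familiar from work on almost commuting matrices (Davidson, 1985). Here the main point is that a crowded spectral window supplies spare directions that can absorb rapid changes, by an exchange reminiscent of Berg (1975). The windows that are expensive to rebuild are thus exactly those that seldom need rebuilding. Third, the frame is carried by the transport of Kato (1950), while different windows are rebuilt simultaneously, each at its own pace. The results are theoretical, and the constants have not been optimized.

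## 2. Model and motivation

### 2.1. Model setup

Let $X(t)$, $t\in[0,1]$, be a centered process in $\mathbb R^d$ with covariance matrix $\Sigma(t)$. Let $\Lambda(t)$ be the diagonal matrix of its eigenvalues $\lambda_1(t)\ge\dots\ge\lambda_d(t)$. A frame is a matrix $P\in O(d)$, and its scores $P^\top X$ have covariance $P^\top\Sigma P$.

We write $\|\cdot\|_p$ for the Schatten $p$-norm, so that $\|\cdot\|_2$ is the Hilbert–Schmidt norm and $\|\cdot\|=\|\cdot\|_\infty$ is the operator norm. The positive semidefinite order is $\preceq$. For a symmetric matrix $A$, the symbol $1(A>x)$ denotes a spectral projection and $\{A>x\}$ denotes its range. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**Definition 1.** A frame is an *$\varepsilon$-eigen-frame* of $\Sigma$ if, for every $k$, its $k$th column lies in $\{\lambda_k-\varepsilon\le\Sigma\le\lambda_k+\varepsilon\}$.

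Such a frame satisfies, for every nondecreasing function $f$,
$$f(\Lambda-\varepsilon I)\preceq P^\top f(\Sigma)P\preceq f(\Lambda+\varepsilon I).\tag{1}$$
For the indicator of an upper half-line, (1) is immediate from the definition. On the finitely many points involved, any nondecreasing $f$ is a constant plus a nonnegative combination of such indicators. Taking $f(x)=x$ gives
$$\|P^\top\Sigma P-\Lambda\|\le\varepsilon.\tag{2}$$
Our lower bounds use the weaker criterion
$$\operatorname{off}(P,\Sigma)=\min_{D\text{ diagonal}}\|P^\top\Sigma P-D\|,$$
which ignores the order and signs of the columns.

### 2.2. Motivation and reformulation

If the eigenvalues are distinct, the exact eigen-frame satisfies
$$(P^\top P')_{kl}=(P^\top\Sigma'P)_{kl}/(\lambda_l-\lambda_k),\qquad k\ne l.$$
Hence $\|P'\|_2$ is at most $\|\Sigma'\|_2$ divided by the smallest gap. We want the same bound with $\varepsilon$ in place of the gap.

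A natural attempt is to compute exact frames on a grid and join them by shortest geodesics in $N=O(d)/\mathcal G$, where $\mathcal G$ is the signed permutation group and the metric is Hilbert–Schmidt. The base curve of Shao and Yao (2025) starts from this interpolation. Without a gap it can fail, however close the two covariance matrices are.

**Proposition 1.** *There is a dimension $d$ with the following property. For every $\delta\in(0,1/2)$ there are covariance matrices $A$ and $B$, with simple spectra in $[1/2,5/2]$ and $\|A-B\|_1\le2\delta$, such that the midpoint $[Q]$ of every shortest geodesic in $N$ between their eigen-frames satisfies*
$$\operatorname{off}\big(Q,(1-s)A+sB\big)\ge1/2-\delta\qquad\text{for all }s\in[0,1].$$

We therefore move subspaces first and choose the frame afterwards.

## 3. Dynamic principal components estimation

### 3.1. Spectral cuts

Rescale $\Sigma$ so that $\varepsilon=2$. A *cut* at level $j\in\mathbb Z$ is an orthogonal projection $G_j$ with
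$$1(\Sigma\ge j+1)\preceq G_j\preceq1(\Sigma>j).\tag{3}$$
Cuts at different levels are automatically nested: $G_{j+1}\preceq G_j$. Let $r_j$ be the rank of $G_j$. A frame is *adapted* if, for every $j$, its first $r_j$ columns span the range of $G_j$.

An adapted frame is a $2$-eigen-frame. Indeed, if $r_{j+1}<k\le r_j$, then (3) shows that the $k$th column lies in $\{j<\Sigma<j+2\}$ and that $j<\lambda_k<j+2$.

### 3.2. Renewal of the cuts

The following description motivates the construction, which is carried out in Appendices A and B. Suppose that about $\rho^p$ eigenvalues lie in the middle of the window $(j,j+1)$. Their eigenvectors may be placed on either side of the cut, and rearranging them costs about $\rho$ in $p$-norm.

While the covariance travels a distance $\delta\rho$, all its appreciable changes in this window are confined to a subspace of dimension at most $(C\delta\rho)^p$. For small $\delta$ there are enough spare directions to absorb these changes. The cut therefore needs renewal only after a distance proportional to the cost of renewal.

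A renewal may change the rank of the cut. The columns that will change sides are prepared shortly beforehand by a gradual rotation. Renewals at neighboring levels are staggered so that these preparations do not obstruct each other.

### 3.3. Estimation of eigen-frame

Suppose that independent copies $X_1,\dots,X_n$ of $X$ are observed at $t_l=(l-1)/(m-1)$, $1\le l\le m$. Fix $p$ and a speed limit $V$. The procedure below is stated for covariance paths with Lipschitz constant one.

**Algorithm 1.**

1. Compute $\widehat\Sigma_l=n^{-1}\sum_iX_i(t_l)X_i(t_l)^\top$.
2. Minimize $\sum_l\|S_l-\widehat\Sigma_l\|^2$ over symmetric $S_1,\dots,S_m$ subject to $\|S_{l+1}-S_l\|_p\le t_{l+1}-t_l$.
3. Interpolate the $S_l$ linearly to obtain a path $\widetilde\Sigma$.
4. Return the frame $\widehat P$ given by Theorem 1 for $\widetilde\Sigma$ and $\varepsilon=C_0/V$.

## 4. Theoretical properties

Our main result needs no assumption on the spectrum.

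**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $d\ge1$, $1\le p\le\infty$ and $\varepsilon>0$, and let $\Sigma$ be an absolutely continuous path of real symmetric $d\times d$ matrices on $[0,1]$. Then there is an absolutely continuous $P:[0,1]\to O(d)$ such that $P(t)$ is an $\varepsilon$-eigen-frame of $\Sigma(t)$ for every $t$, and*
$$\|P'(t)\|_p\le\frac{C_0}{\varepsilon}\,\|\Sigma'(t)\|_p\qquad\text{for almost every }t.$$

The frame depends on $p$ and $\varepsilon$, and $P(t)$ may depend on future values of $\Sigma$. By (2), the variance of the $k$th score is always within $\varepsilon$ of $\lambda_k(t)$. Pointwise ordering and the global orderings of Shao and Yao therefore agree for this frame up to $2\varepsilon$.

For an ill-conditioned covariance, a relative tolerance is more appropriate.

**Corollary 1.** *If, in addition, every $\Sigma(t)$ is positive definite, there is an absolutely continuous frame with*
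$$e^{-\varepsilon}\Lambda\preceq P^\top\Sigma P\preceq e^{\varepsilon}\Lambda\ \text{ for every }t,\qquad\|P'\|_p\le\frac{C_0}{\varepsilon}\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}\|_p\ \text{ for almost every }t.$$

The correlation matrix of all $d$ scores then has its spectrum in $[e^{-2\varepsilon},e^{2\varepsilon}]$. For $p=2$, the norm on the right is a constant multiple of the Fisher–Rao speed of the laws $N(0,\Sigma(t))$.

The next result shows that the order $1/\varepsilon$ is optimal and that the tolerance cannot be measured in Hilbert–Schmidt norm.

**Theorem 2.** *Let $\varepsilon>0$.*

*(a) For every $d\ge2$ there are analytic covariance paths of arbitrarily large length such that every absolutely continuous frame with $\operatorname{off}(P(t),\Sigma(t))\le\varepsilon$ for all $t$ satisfies*
$$\int_0^1\|P'\|_p\,dt\ge\frac1{40\varepsilon}\int_0^1\|\Sigma'\|_p\,dt\qquad\text{for all }1\le p\le\infty.$$

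*(b) For every even $d$ there is a nonconstant analytic covariance path such that every absolutely continuous frame with $\min_{D\text{ diagonal}}\|P^\top\Sigma P-D\|_2\le\varepsilon$ for all $t$ satisfies $\int_0^1\|P'\|_2\,dt\ge c\sqrt d\,\varepsilon^{-1}\int_0^1\|\Sigma'\|_2\,dt$.*

For estimation we use the following condition. It places no restriction on the dependence between different times.

**Assumption 1.** The process $X$ is centered and Gaussian, with $\|\Sigma(t)\|\le2$ and $\|\Sigma(t)-\Sigma(s)\|_p\le|t-s|$ for all $s,t$.

**Theorem 3.** *Let $1\le p\le\infty$, $2\le d\le n$, $m\ge2$ and $V\ge1$. Under Assumption 1, the frame of Algorithm 1 is $V$-Lipschitz in $\|\cdot\|_p$ and*
$$E\int_0^1\|\widehat P^\top\Sigma\widehat P-\Lambda\|^2dt\le C\big(m^{-2}+d/n+V^{-2}\big).$$
*If also $\Sigma$ is twice differentiable with $\|\Sigma''\|\le1$, then $m^{-2}$ can be replaced by $m^{-4}$ in this bound. Conversely, for every estimator $\widehat P$ whose values are $V$-Lipschitz frames in $\|\cdot\|_p$, some process satisfying Assumption 1 has*
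$$E\int_0^1\operatorname{off}(\widehat P,\Sigma)^2dt\ge c\big(m^{-2}+d/n+V^{-2}\big).$$

The rate changes regime at $V\asymp\min\{m,\sqrt{n/d}\}$. A larger speed limit brings no further gain in order. The loss measures how well the scores are decorrelated, which remains meaningful when individual eigenvectors are not identifiable.

## Appendix A: Moving a single cut

Let $M$ be symmetric with spectrum in $[-5,5]$. Call a projection $G$ *admissible* for $M$ if
$$1(M>3)\preceq G\preceq1(M\ge-3).$$
The space $\{|M|\le3\}$ is then the orthogonal sum of its intersections with the range and the kernel of $G$. We call these the *inner* and *outer reserves* of $G$.

**Lemma 1.** *There is an absolute constant $C_1\ge1$ with the following property. Let $1\le p<\infty$. Let $M(t)$, $0\le t\le\ell$, be symmetric matrices with spectra in $[-5,5]$ and $\|M(t)-M(s)\|_p\le|t-s|$. Let $G^0$ and $G^1$ have equal rank and be admissible for $M(0)$ and $M(\ell)$, respectively. Suppose that both reserves of $G^0$ have dimension at least $\lfloor(C_1\ell)^p\rfloor$. Then there is a Lipschitz path of projections $G(t)$ from $G^0$ to $G^1$ with*
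$$1(M(t)=5)\preceq G(t)\preceq1(M(t)>-5),\qquad\|G'\|_p\le C\big(1+\|G^0-G^1\|_p/\ell\big).$$

**Proof of Lemma 1.** Let $\eta$ be the reciprocal of a large integer, to be fixed in Step 4. For vectors or matrices, $x\approx y$ means $\|x-y\|\le C\eta$, with $C$ independent of $\eta$.

*Step 1: the active subspace.* Put
$$\Delta(t)=M(t)-M(0),\qquad Q=\int_0^\ell|(\Delta^2)'|\,dt,$$
where $|\cdot|$ is the matrix absolute value. Then $\Delta(t)^2\preceq Q$ and $\|Q\|_p\le20\ell$. Hence $F_0=\{Q>\eta^2\}$ has dimension at most $(20\ell/\eta^2)^p$, and $\|\Delta(t)x\|\le\eta\|x\|$ for $x\perp F_0$.

Partition $[-5,5]$ into $10/\eta$ intervals of length $\eta$. Let $F$ be the sum of the images of $F_0$ under the corresponding spectral projections of $M(0)$. Then $F\supset F_0$ and $\dim F\le(10/\eta)\dim F_0$. Moreover, $F$ is invariant under a symmetric matrix within $\eta$ of $M(0)$. The projection $\Pi$ onto $F^\perp$ therefore satisfies $\|M(s)\Pi-\Pi M(t)\|\le4\eta$ for all $s,t$.

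Fix a smooth $\alpha:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,3]$ and $1$ on $[4,\infty)$, and put $\alpha_\pm(t)=\alpha(\pm M(t))$. Lemma 2 gives
$$\alpha_\pm(s)\Pi\approx\Pi\alpha_\pm(t)\qquad\text{for all }s,t.\tag{4}$$

*Step 2: the spare directions.* Take $K$ from Lemma 3 with $e^KG^0e^{-K}=G^1$, and put $R(t)=e^{tK/\ell}$. Let $F_1$ be the sum of the spaces $R(i\eta\ell)^\top F$ over the integers $0\le i\le1/\eta$. Then
$$\dim F+\dim F_1\le(3/\eta)\dim F\le(C_1\ell)^p,\qquad C_1=600/\eta^4.$$
Each reserve of $G^0$ thus contains a subspace of dimension $\dim F$ orthogonal to $F_1$. Let $J_+$ and $J_-$ vanish on $F^\perp$ and map $F$ isometrically onto these subspaces of the inner and outer reserves, respectively. Since $\|K\|\le\pi/2$,
$$(I-\Pi)R(t)J_\pm\approx0\qquad\text{for all }t.\tag{5}$$

*Step 3: the exchange.* Define the following functions of $t$:
$$G^\circ=RG^0R^\top,\qquad Y=R(J_+\alpha_++J_-\alpha_-),\qquad Z=Y-Y^\top,$$
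$$\Gamma=e^{-\pi Z/2}(2G^\circ-I)e^{\pi Z/2}.$$
At $t=0$ and $t=\ell$, the projection $G^\circ$ is admissible. Multiplication by $G^\circ$ on either side then fixes $RJ_+\alpha_+$ and annihilates $RJ_-\alpha_-$. Thus $Z$ commutes with $G^\circ$ at both endpoints, so $\Gamma(0)=2G^0-I$ and $\Gamma(\ell)=2G^1-I$.

We claim that, at every time $t$,
$$\Gamma x\approx\pm x\qquad\text{for unit vectors }x\in\{\pm M(t)\ge4\}.\tag{6}$$
Consider the plus sign. Put $z=\Pi x$, $u=x-z$ and $y=RJ_+x$.

By (4), $\alpha_+(s)z\approx z$ and $\alpha_-(s)z\approx0$ for every $s$. Taking $s=0$ and $s=\ell$ gives $G^0z\approx z\approx G^1z$. Lemma 3 then gives $Kz\approx0$, so $R^\top z\approx z$ and $G^\circ z\approx z$. Since $\alpha_+(0)$ vanishes on both reserves,
$$J_\pm^\top R^\top z\approx J_\pm^\top\alpha_+(0)z=0.$$
We can now compute the action of $Y$ and $Y^\top$.

- The last display gives $Y^\top z\approx0$, and $Yz\approx RJ_+z=0$.
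- Since $Yx=y$, we have $Yu\approx y$. By (5), $Y^\top u\approx0$.
- Since $J_+^\top J_+=I-\Pi$ and $J_-^\top J_+=0$, we have $Y^\top y=\alpha_+u\approx u$.
- By (5), $y\approx\Pi y$. By (4), $J_\pm\alpha_\pm\Pi\approx J_\pm\Pi\alpha_\pm=0$. Hence $Yy\approx0$.

In summary, $Zu\approx y$, $Zy\approx-u$ and $Zz\approx0$. The curve $w(s)=u\cos s+y\sin s+z$ therefore satisfies $w'\approx Zw$. As $Z$ is antisymmetric, integration gives $e^{\pi Z/2}x\approx y+z$. Finally $G^\circ y=y$ and $G^\circ z\approx z$, which proves (6) with the plus sign. For the minus sign, exchange the subscripts $+$ and $-$, and replace $G^0,G^1,G^\circ$ by their complements.

*Step 4: rounding.* Fix a smooth $\omega:\mathbb R\to[0,1]$ that is $0$ on $[-4,4]$ and $1$ outside $(-5,5)$. Put $\beta(x)=\operatorname{sgn}(x)\{2\omega(x)-\omega(x)^2\}$ and
$$H=\beta(M)+(I-\omega(M))\,\Gamma\,(I-\omega(M)).$$
With $D=(\Gamma-\operatorname{sgn}M)\,\omega(M)$, we have
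$$H-\Gamma=-D-D^\top+\omega(M)D.$$
By (6), $D\approx0$, and $D=0$ at both endpoints. Fix $\eta$ so small that $\|H-\Gamma\|\le1/2$.

Since $\Gamma^2=I$, the spectrum of $H$ avoids $(-1/2,1/2)$. Thus $G=1(H>0)$ is a fixed smooth function of $H$, and it has the required endpoints. The required inclusions hold because $H=\pm I$ on $\{M=\pm5\}$.

Finally, $\|R'\|_p\le\pi\|G^0-G^1\|_p/(2\ell)$. All factors in the formulas for $Y$, $\Gamma$ and $H$ are bounded in operator norm, and the exponential is $1$-Lipschitz in $\|\cdot\|_p$ on antisymmetric matrices. The product rule and Lemma 2 give the bound on $\|G'\|_p$. □

## Appendix B: Construction of the eigen-frame

**Proof of Theorem 1.** We prove the theorem for $p<\infty$ with a constant independent of $p$. The case $p=\infty$ follows by taking $p=\max\{1,\log d\}$, for which $\|\cdot\|\le\|\cdot\|_p\le e\|\cdot\|$.

Rescale so that $\varepsilon=2$, and parametrize $\Sigma$ by its arc length in $\|\cdot\|_p$. It is then defined on some interval $[0,L]$ with $\|\Sigma'\|_p\le1$, and we extend it as a constant beyond $L$. It suffices to construct a Lipschitz $2$-eigen-frame with $\|P'\|_p\le C$. Statements about derivatives are understood almost everywhere.

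*Step 1: removing distant couplings.* Fix an even smooth function $\chi$ supported in $[-1,1]$ with $\chi(0)=1$, and write $\chi(x)=\int e^{isx}\nu(s)\,ds$. In an eigenbasis of $\Sigma(t)$, define the real antisymmetric matrix
$$\Theta_{kl}=\frac{1-\chi(\lambda_k-\lambda_l)}{\lambda_l-\lambda_k}\,\Sigma'_{kl},$$
with value zero when $\lambda_k=\lambda_l$. Equivalently,
$$\Theta=i\int\nu(s)\int_0^se^{iu\Sigma}\Sigma'e^{-iu\Sigma}\,du\,ds,$$
so $\|\Theta\|_p\le C$. Solve $W'=\Theta W$ with $W(0)=I$, and put $A=W^\top\Sigma W$. Then
$$A'=W^\top\Big(\int e^{is\Sigma}\Sigma'e^{-is\Sigma}\nu(s)\,ds\Big)W.$$
Hence $\|A'\|_p\le C$ and, in an eigenbasis of $A$,
$$A'_{kl}=0\qquad\text{whenever }|\lambda_k-\lambda_l|\ge1.\tag{7}$$
If $P$ is a $2$-eigen-frame of $A$, then $WP$ is one of $\Sigma$. We work with $A$ from now on.

*Step 2: local clocks.* Fix a smooth nondecreasing $\phi$ that equals $-5$ on $(-\infty,0]$ and $5$ on $[1,\infty)$. Put
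$$M_j=\phi(A-jI),\qquad\Pi_j=1(j-2<A<j+3).$$
By (7) and Lemma 2, $M_j'$ depends on $A'$ only through $\Pi_jA'\Pi_j$, and $\|M_j'\|_p\le C\|\Pi_jA'\Pi_j\|_p$. The $\Pi_j$ with $j$ in one residue class modulo $5$ are mutually orthogonal. The pinching inequality therefore gives $\sum_j\|M_j'\|_p^p\le C^p$.

Define
$$b_j(t)=2^{-|j|}+\sum_i2^{-|i-j|}\|M_i'(t)\|_p.$$
Then, using Young's inequality for the last bound,
$$\|M_j'\|_p\le b_j,\qquad b_j/2\le b_{j+1}\le2b_j,\qquad\Big(\sum_jb_j^p\Big)^{1/p}\le C.\tag{8}$$
The length of a time interval $\mathcal I$ on *clock $j$* is $|\mathcal I|_j=\int_{\mathcal I}b_j$.

For all but finitely many levels, $M_j$ is identically $5I$ or $-5I$. At those levels we take $G_j=I$ or $G_j=0$ throughout. The next two steps concern the remaining levels.

*Step 3: renewal times.* Let $g(x)=\min\{1,(2-|x|)_+\}$ and
$$\rho_j(t)=1+\|g(M_j(t))\|_p.$$
By Mirsky's inequality, $\rho_j$ is $1$-Lipschitz on clock $j$. For a renewal time $T$ of level $j$, we abbreviate $\rho_j(T)$ to $\rho(T)$.

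Put $\delta=1/(8C_1)$ and $\theta=\delta/16$. Each level has a renewal at time $0$, and consecutive renewals $T<T'$ of level $j$ will satisfy
$$\delta\rho(T)\le|[T,T']|_j\le2\delta\rho(T).\tag{9}$$
In particular, $\rho(T')/\rho(T)\in[3/4,5/4]$, and only finitely many renewals lie in $[0,L]$. For any interval $\mathcal I$ and any $w>0$, (9) implies
$$\sum_{T\in\mathcal I}\min\{\rho(T),w\}\le|\mathcal I|_j/\delta+w,\tag{10}$$
where the sum runs over renewals of level $j$. Indeed, every such renewal except the last is followed by a full gap inside $\mathcal I$.

We also require that a positive renewal $T'$ of level $j$ and any renewal $S$ of level $j-1$ be at distance at least
$$\theta\min\{\rho(S),\rho(T')\}\quad\text{on clock }j.\tag{11}$$
To arrange this, treat the levels in increasing order. Given $T$, the times $T'$ allowed by (9) form an interval of clock-$j$ length $\delta\rho(T)$. Delete the points within clock-$j$ distance $\theta\min\{\rho(S),2\rho(T)\}$ of some $S$. The relevant $S$ lie in an interval of clock-$(j-1)$ length at most $4\delta\rho(T)$. By (10), the deleted set has clock-$j$ measure at most $12\theta\rho(T)<\delta\rho(T)$. Any remaining point can serve as $T'$.

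*Step 4: ranks and cuts.* Fix a level and omit its index. At a renewal $T$, put
$$q(T)=\lfloor(\rho(T)/4)^p\rfloor,\qquad E(T)=1(M(T)>0).$$
At least $(\rho(T)-1)^p$ eigenvalues of $M(T)$ lie in $[-2,2]$. This number is at least $2q(T)$, since $q=0$ when $\rho<4$, while $\rho-1\ge3\rho/4$ otherwise. We can therefore let $r(T)$ be the integer nearest to $\operatorname{rank}E(T)$ subject to
$$\dim\{M(T)>2\}+q(T)\le r(T)\le\dim\{M(T)\ge-2\}-q(T).\tag{12}$$
Then $|r(T)-\operatorname{rank}E(T)|\le q(T)$.

Let $T'$ be the next renewal. By (9) and Mirsky's inequality, at most $q(T)$ of the sorted eigenvalues of $M$ differ by more than $1$ between $T$ and $T'$. By (12), a projection $G^-(T')$ onto $r(T)$ leading eigenvectors of $M(T')$ is thus admissible.

The indicator of $(0,\infty)$ differs from a fixed smooth step function by at most $g$. Lemma 2 therefore gives $\|E(T)-E(T')\|_p\le C\rho(T)$. The ranks of two projections differ by at most the $p$th power of their distance. Hence, for an absolute constant $C_2\ge1$,
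$$|r(T')-r(T)|\le(C_2\rho(T'))^p.\tag{13}$$

Let $G^+(0)$ project onto $r(0)$ leading eigenvectors of $M(0)$. For $T>0$, Step 5 will select an admissible projection $G^+(T)$ of rank $r(T)$ that is nested with $G^-(T)$. For nested projections, the $p$th power of the distance equals the difference in rank. Whatever the selection, we therefore have
$$\|G^\pm(T)-E(T)\|_p\le C\rho(T),\qquad\|G^+(T)-G^-(T')\|_p\le C\rho(T).$$
By (12), both reserves of $G^+(T)$ have dimension at least $q(T)$. By (9), $C_1|[T,T']|_j\le\rho(T)/4$. So Lemma 1 applies on clock $j$. It joins $G^+(T)$ to $G^-(T')$ by cuts of $A(t)$ at level $j$, with
$$\|G_j'\|_p\le Cb_j.\tag{14}$$

*Step 5: the frame.* Put $\kappa=\theta/(12C_2)$. For a renewal $T>0$ of level $j$, let $\mathcal I_T$ be the interval ending at $T$ with $|\mathcal I_T|_j=\kappa\rho(T)$. It begins strictly after the preceding renewal of that level.

Fix one of the levels $j\pm1$. By (8) and (11), each of its renewals $S\in\mathcal I_T$ has $\rho(S)\le2\kappa\rho(T)/\theta$. By (10), the sum of these $\rho(S)$ is at most $3\kappa\rho(T)/\theta=\rho(T)/(4C_2)$. Now (13) shows that
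$$\text{the total variation of the rank }r_{j\pm1}\text{ over }\mathcal I_T\text{ is at most }q(T).\tag{15}$$

We construct $P$ by induction over the renewals in $[0,L]$, starting from an adapted frame at time $0$. Between renewals, put $B_j=G_j-G_{j+1}$ and solve
$$P'=\Omega P,\qquad\Omega=\sum_jB_j'B_j.$$
The $B_j$ are mutually orthogonal projections with sum $I$. It follows that $\Omega$ is antisymmetric and $B_j'=\Omega B_j-B_j\Omega$. Hence the frame stays adapted.

Suppose that we reach a renewal $T>0$ of level $j$, at which the rank must change from $r$ to $r'=r(T)$. By (11), neither neighboring level renews at $T$. Simultaneous renewals of other levels are handled one after another. If $r'=r$, take $G_j^+(T)=G_j^-(T)$.

Suppose that $r'<r$, and let $\bar r$ be the largest value of $r_{j+1}$ on $\mathcal I_T$. By (12), the inner reserve of $G_j^-(T)$ has dimension at least $r-r'+q(T)$. This reserve lies in $\{j<A(T)<j+1\}$, and hence in the span of columns $r_{j+1}(T)+1,\dots,r$ of $P(T)$. By (15), it contains a subspace $\mathcal L$ of dimension $r-r'$ inside the span of columns $\bar r+1,\dots,r$.

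Lemma 3 gives an antisymmetric $K$, supported on coordinates $\bar r+1,\dots,r$, such that columns $r'+1,\dots,r$ of $P(T)e^K$ span $\mathcal L$. By (13),
$$\|K\|_p\le\pi(r-r')^{1/p}\le C\rho(T).$$
On $\mathcal I_T$, replace the already constructed $P(t)$ by $P(t)e^{s(t)K}$, where $s$ increases from $0$ to $1$ linearly on clock $j$. Throughout $\mathcal I_T$, the affected columns all lie in the range of $B_j$. The modified frame is therefore continuous and adapted to the same cuts as before. At time $T$ it is also adapted to the projection obtained by removing $\mathcal L$ from $G_j^-(T)$. This projection is admissible, and we take it as $G_j^+(T)$.

If $r'>r$, let $\underline r$ be the smallest value of $r_{j-1}$ on $\mathcal I_T$. The same count gives a subspace $\mathcal L$ of the outer reserve, of dimension $r'-r$, inside the span of columns $r+1,\dots,\underline r$. Rotate these columns in the same way until columns $r+1,\dots,r'$ span $\mathcal L$, and add $\mathcal L$ to the cut.

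After finitely many steps we have a Lipschitz adapted frame on $[0,L]$. By Section 3.1 it is a $2$-eigen-frame.

*Step 6: the speed.* The final frame satisfies $P'=\Omega P+P\Xi$, where $\Xi$ is block diagonal with blocks $\Xi_j$ on the index sets $(r_{j+1},r_j]$. A modification made for level $j$ replaces $\Xi$ by $e^{-sK}\Xi e^{sK}+s'K$, where
$$\|s'K\|_p=\frac{b_j\|K\|_p}{\kappa\rho(T)}\le Cb_j.$$
At any given time, block $j$ is affected by at most one modification for level $j$ and one for level $j+1$. Thus $\|\Xi_j\|_p\le C(b_j+b_{j+1})$, and (8) gives $\|\Xi\|_p\le C$.

To bound $\Omega$, take a smooth $f$ that is $0$ on $(-\infty,j+1]$ and $1$ on $[j+2,\infty)$. Differentiating $(I-G_j)f(A)=0$ gives
$$G_j'f(A)=(I-G_j)(f(A))'.$$
By (7) and Lemma 2, $(f(A))'$ vanishes on $\{A\ge j+3\}$, and hence so does $G_j'$. Similarly, $G_j'$ vanishes on $\{A\le j-2\}$. As $G_j'$ is symmetric, $G_j'=\Pi_jG_j'\Pi_j$.

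It follows that $B_j'B_j$ is supported, on both sides, in $\{j-2<A<j+4\}$. Splitting the sum for $\Omega$ into residue classes modulo $6$ and using (8) and (14), we obtain
$$\|\Omega\|_p\le6\Big(\sum_j\|B_j'\|_p^p\Big)^{1/p}\le C.$$
Hence $\|P'\|_p\le C$. □

## Appendix C: Proofs of the remaining results

**Proof of Corollary 1.** Apply Theorem 1 to $\log\Sigma$, and use (1) with $f=\exp$. With $T_s=\Sigma^{1/2}(\Sigma+sI)^{-1}$, we have
$$(\log\Sigma)'=\int_0^\infty T_s\,(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})\,T_s\,ds,\qquad\int_0^\infty T_s^2\,ds=I.$$
The map $Z\mapsto\int T_sZT_s\,ds$ is completely positive, unital and trace preserving, so it contracts every Schatten norm. □

**Proof of Proposition 1.** We use a half-turn that no signed permutation shortens. Half-turns that no sign change shortens were found by Groisser, Jung and Schwartzman (2017).

Let $d=2k$ with $k$ even, and let $A_0=\operatorname{diag}(I_k,2I_k)$. Let $u$ and $v$ be the unit vectors with equal positive entries on the first and last $k$ coordinates, respectively. The matrix $U=I-2uu^\top-2vv^\top$ commutes with $A_0$. Choose a diagonal $A$ with distinct entries and $\|A-A_0\|_1\le\delta$, and put $B=UAU^\top$. The two eigen-frames are $[I]$ and $[U]$.

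Write $d_O$ for the geodesic distance in $O(d)$, so that $d_O(U,I)=\sqrt2\pi$. Let $S\ne I$ be a signed permutation that moves $s$ coordinate vectors. Then $\|S-I\|_2^2\ge\max\{2s,4\}$. If $s\ge27$, then
$$d_O(U,S)\ge\sqrt{54}-\sqrt8>\sqrt2\pi.$$
If $s\le26$, set those coordinates of $u$ and $v$ to zero and renormalize. The resulting half-turn $U_1$ satisfies
$$d_O(U,U_1)\le Ck^{-1/2},\qquad d_O(U_1,S)^2=2\pi^2+d_O(I,S)^2\ge2\pi^2+4.$$
So, for large $k$, $d_O(U,S)>\sqrt2\pi$ for every $S\ne I$. The shortest geodesics from $[I]$ to $[U]$ are therefore the rotations through $\pm\pi$ in the plane of $u$ and $v$.

At either midpoint, $Q^\top A_0Q=A_0+uu^\top-vv^\top$. The block of this matrix linking the two halves of the first $k$ coordinates has norm $1/2$. Thus $\operatorname{off}(Q,A_0)\ge1/2$. Every matrix on the segment from $A$ to $B$ is within $\delta$ of $A_0$, which completes the proof. □

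**Proof of Theorem 2.** Put $\gamma=\arcsin(1/16)$.

(a) Take $\Sigma=I+17\varepsilon\,vv^\top$, where the unit vector $v(t)$ makes $h$ quarter turns in a plane at constant speed. Then $\int\|\Sigma'\|_p\le17\pi\varepsilon h$. By Lemma 4, at each time some column of $P$ is within angle $\gamma$ of the line of $v$. This column is unique, so by continuity its index is constant. It travels a distance of at least $h(\pi/2-2\gamma)>17\pi h/40$.

(b) Let $d=2k$ and $a=20\varepsilon/\sqrt k$. Take $\Sigma=I+aE$ with $E=vv^\top\otimes I_k$, where $v(t)\in\mathbb R^2$ turns at constant speed through the angle $\pi/4$. Then $\int\|\Sigma'\|_2\le C\varepsilon$, and the commutator of $E(0)$ and $E(1)$ has Hilbert–Schmidt norm $\sqrt{k/2}$.

Suppose that $\|P(1)-P(0)\|_2\le\sqrt k/20$. In the frame $P(0)$, the matrices $E(0)$ and $E(1)$ are then within $\sqrt k/20$ and $3\sqrt k/20$ of their diagonal parts. These parts are commuting contractions. The commutator would thus have norm at most $0.4\sqrt k$, a contradiction. Hence $\int\|P'\|_2\ge\sqrt k/20$. □

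**Proof of Theorem 3.** *Upper bound.* The path $\widetilde\Sigma$ is $1$-Lipschitz in $\|\cdot\|_p$, so $\widehat P$ is $V$-Lipschitz. We use only this fact and (2) for $\widetilde\Sigma$. A frame with these two properties can be selected measurably, because the $V$-Lipschitz frames form a compact set and (2) is a closed condition. By Weyl's inequality,
$$\|\widehat P^\top\Sigma\widehat P-\Lambda\|\le C_0/V+2\|\widetilde\Sigma-\Sigma\|.$$
The matrices $\Sigma(t_l)$ are feasible in Algorithm 1, so
$$\sum_l\|S_l-\Sigma(t_l)\|^2\le4\sum_l\|\widehat\Sigma_l-\Sigma(t_l)\|^2.$$
For Gaussian data with $d\le n$ and $\|\Sigma\|\le2$, each term on the right has expectation at most $Cd/n$ (Vershynin, 2018, Theorem 4.6.1). Linear interpolation of $\Sigma$ has error at most $C/m$, and at most $C/m^2$ if $\|\Sigma''\|\le1$. Both upper bounds follow.

*Lower bound.* It suffices to obtain each term separately. All three constructions have covariance $I+avv^\top$ with $0\le a\le1$ and $\|v\|=1$. As before, $\gamma=\arcsin(1/16)$.

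For the term $V^{-2}$, let $a=1/(8V)$ and let $v$ rotate in a plane with angular speed $4V$. In time $h=\pi/(16V)$, the vector $v$ turns through $\pi/4$, while each column of $\widehat P$ turns through at most $\pi/16$. Two columns are either equal or orthogonal, and $2\gamma+\pi/16<\pi/4$. By Lemma 4, the bound $\operatorname{off}\le a/17$ cannot hold at both $t$ and $t+h$. It therefore fails on a set of measure at least $(1-h)/2\ge2/5$.

For the term $m^{-2}$, let $a(t)$ be the distance from $t$ to the grid. Let $v$ be one of two fixed vectors at angle $\pi/4$, and put $X(t)=\Sigma(t)^{1/2}\xi$ with $\xi$ standard normal. The two choices produce identical data. By Lemma 4, when $a(t)>0$ no frame has $\operatorname{off}\le a(t)/17$ for both. The two risks thus sum to at least $\int a^2/289\ge cm^{-2}$.

For the term $d/n$, let $X$ be constant in time, let $a=\sqrt{d/n}$, and draw $v$ uniformly from the sphere. Compare this model with the one in which the data are standard normal and independent of $v$. The Kullback–Leibler divergence is
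$$n\{a-\log(1+a)\}/2\le d/4.$$
Fix $t$, and consider the event that some column of $\widehat P(t)$ is within angle $\gamma$ of the line of $v$. The squared sine of the angle between $v$ and a fixed line has the law $\operatorname{Beta}((d-1)/2,1/2)$, which stochastically dominates $\operatorname{Beta}((d-1)/2,1)$. In the comparison model, the event therefore has probability at most $d\,16^{-(d-1)}\le8^{-(d-1)}$. By the data processing inequality, its probability in the original model is at most
$$\frac{d/4+\log2}{(d-1)\log8}<0.6.$$
Lemma 4 gives $E\operatorname{off}(\widehat P(t),\Sigma)^2\ge0.4a^2/289$ on average over $v$. Integration over $t$ completes the proof. □

## Appendix D: Ancillary lemmas

We use two standard inequalities from Bhatia (1997). Mirsky's inequality states that the $\ell^p$ distance between the sorted spectra of symmetric matrices $A$ and $B$ is at most $\|A-B\|_p$; the case $p=\infty$ is Weyl's inequality. The pinching inequality states that $\sum_i\|\Pi_iA\Pi_i\|_p^p\le\|A\|_p^p$ for mutually orthogonal projections $\Pi_i$. The following lemmas are also standard.

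**Lemma 2.** *Let $f$ be smooth with compactly supported derivative. There is a constant $C_f$, depending only on $f$, such that*
$$\|f(A)Z-Zf(B)\|_p\le C_f\|AZ-ZB\|_p$$
*for all symmetric $A,B$, all $Z$ and all $1\le p\le\infty$. In an eigenbasis of $A$, the derivative of $A\mapsto f(A)$ multiplies entry $(k,l)$ by the divided difference of $f$ at $\lambda_k,\lambda_l$.*

**Proof.** Write $f'(x)=\int e^{isx}\nu(s)\,ds$, so that $f(x)=f(0)+\int(e^{isx}-1)\nu(s)/(is)\,ds$. Duhamel's formula gives $\|e^{isA}Z-Ze^{isB}\|_p\le|s|\,\|AZ-ZB\|_p$. We may therefore take $C_f=\int|\nu|$. The last assertion is the Daleckii–Krein formula (Bhatia, 1997, Chapter V). □

**Lemma 3** (the direct rotation of Davis and Kahan, 1970). *For real orthogonal projections $E_0,E_1$ of equal rank, there is a real antisymmetric $K$ with*
$$e^KE_0e^{-K}=E_1,\qquad K^\top K\preceq(\pi/2)^2(E_0-E_1)^2.$$
*In particular, $\|K\|_p\le(\pi/2)\|E_0-E_1\|_p$ for all $p$.*

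**Proof.** The space splits orthogonally into a part on which the projections agree and planes in which their ranges are lines at an angle $\vartheta\in(0,\pi/2]$. In each plane, let $K$ generate the rotation through $\vartheta$ from the first line to the second. There $K^\top K=\vartheta^2I$ and $(E_0-E_1)^2=\sin^2\vartheta\,I$. □

**Lemma 4.** *Let $a>0$ and $\|v\|=1$. If $\operatorname{off}(P,I+avv^\top)\le a/17$, then some column $x$ of $P$ satisfies $\|(I-vv^\top)x\|\le1/16$.*

**Proof.** By Weyl's inequality, a minimizing diagonal matrix has an entry $\mu\ge1+16a/17$. The corresponding column satisfies $\|(I+avv^\top-\mu I)x\|\le a/17$. Projecting this vector onto $v^\perp$ gives the claim. □

## References

Berg, I.D. (1975). On approximation of normal operators by weighted shifts. *Michigan Math. J.* **21** 377–383.

Bhatia, R. (1997). *Matrix Analysis*. New York: Springer.

Bratteli, O., Elliott, G.A., Evans, D.E. and Kishimoto, A. (1998). Homotopy of a pair of approximately commuting unitaries in a simple C\*-algebra. *J. Funct. Anal.* **160** 466–523.

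Davidson, K.R. (1985). Almost commuting Hermitian matrices. *Math. Scand.* **56** 222–240.

Davis, C. and Kahan, W.M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* **7** 1–46.

Dieci, L. and Eirola, T. (1999). On smooth decompositions of matrices. *SIAM J. Matrix Anal. Appl.* **20** 800–819.

Dor-On, A., Hall, L. and Kachkovskiy, I. (2025). On almost commuting unitary matrices. arXiv:2510.03674.

Groisser, D., Jung, S. and Schwartzman, A. (2017). Uniqueness questions in a scaling-rotation geometry on the space of symmetric positive-definite matrices. arXiv:1702.03237.

Hastings, M.B. and Wen, X.-G. (2005). Quasiadiabatic continuation of quantum states: The stability of topological ground-state degeneracy and emergent gauge invariance. *Phys. Rev. B* **72** 045141.

Hu, X. and Yao, F. (2024). Dynamic principal component analysis in high dimensions. *J. Amer. Statist. Assoc.* **119** 308–319.

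Kato, T. (1950). On the adiabatic theorem of quantum mechanics. *J. Phys. Soc. Japan* **5** 435–439.

Kato, T. (1995). *Perturbation Theory for Linear Operators*. Berlin: Springer.

Motta, G., Wu, W.B. and Pourahmadi, M. (2023). $\sqrt2$-estimation for smooth eigenvectors of matrix-valued functions. *Biometrika* **110** 1077–1098.

Shao, L. and Yao, F. (2025). Dynamic principal component analysis from a global perspective. *Bernoulli* **31** 649–670.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge: Cambridge Univ. Press.

Woodruff, D.P. and Zhou, S. (2026). Consistent low-rank approximation. arXiv:2603.02148.
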